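# An existence threshold for adaptive linear quadratic optimal control in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive linear quadratic control of fully observed discrete-time systems on Hilbert spaces. The bounded operators $(A,B)$ and the noise law are unknown, and the weights may be indefinite. The noise is a martingale difference sequence with constant conditional covariance and bounded conditional fourth moments, and the Riccati equation is assumed to have a stabilizing solution. In finite dimensions this guarantees an optimal adaptive control. We show that in general a second condition is needed. Let $\kappa(A,B)$ be the least growth rate, modulo compact operators, attainable by basis-independent linear feedback. One deterministic controller is almost surely stable and optimal for all such systems with $\kappa<1$. Conversely, if $\kappa\ge1$ and a subexponential growth condition holds, then for a suitable Gaussian noise no controller stabilizes the system in every orthonormal basis. The growth condition cannot be omitted, but it is automatic in the three cases where we compute $\kappa$, obtaining an essential spectral radius, a logarithmic capacity and a Green function. For example, take an infinite-dimensional state space, $B=I$ and identity weights. Optimal adaptive control of all self-adjoint $A$ with spectrum in a given compact interval is then possible exactly when the interval is shorter than $4$.

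## I. Introduction

The infinite-horizon linear quadratic (LQ) problem with known coefficients is solved by a stabilizing solution of the algebraic Riccati equation (ARE). This holds for matrices and equally for operators on a Hilbert space. When the coefficients are unknown, one first needs to know whether the same cost can be reached at all.

In finite dimensions, the hypotheses for a positive answer have been weakened step by step. Guo [2] and Duncan, Guo and Pasik-Duncan [3] used weighted least squares with random regularization under controllability and observability conditions. Liu, Zhao, Tan and Lü [4] needed only stabilizability and detectability. Liu and Zhao [1] asked whether solvability with known parameters always implies solvability with unknown ones. They gave a positive answer when the ARE has a stabilizing solution, with an indefinite state weight allowed.

Less is known for systems with infinitely many states and inputs. Adaptive optimal controls have been constructed for distributed systems with finitely many unknown parameters [5]. Switching stabilizes a plant for which a stabilizer lies in a known countable family [6]. Perdomo, Simchowitz, Agarwal and Bartlett [7] proved regret bounds for a Hilbert state space with finitely many inputs, given a warm start or an alignment condition. They also showed that the worst-case regret grows with the number of inputs. Chen and Hazan [8] found fully actuated systems whose start-up cost is exponential in the dimension. These results do not determine which systems admit an optimal adaptive control. That is a question about the capability of feedback, in the sense of Xie and Guo [9].

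In this paper we answer it, under a growth condition, for classes of systems described by basis-independent prior information, such as a spectrum, a norm bound or self-adjointness. Learning can repair any finite-dimensional part of the closed loop. The rest must be contracted by a feedback that uses no knowledge of the basis, and the number $\kappa(A,B)$ measures the best such contraction.

Under the noise condition (2) below, we obtain the following.

1. A single controller is stable and optimal for every pair that has a stabilizing Riccati solution and satisfies $\kappa<1$. It needs no initial stabilizer and no probing signal.
2. Under a subexponential growth condition, $\kappa\ge1$ rules out stabilization by any controller, including nonlinear and randomized ones, when the basis and the noise law are unknown. The critical value $\kappa=1$ is included. An example shows that the growth condition cannot be dropped.
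3. We compute $\kappa$ when the input coordinates are unrelated to the state coordinates, when $B$ is a nonzero multiple of the identity, and when $A$ is a multiple of the identity. In these cases the growth condition is automatic and no normality is assumed.

Several ideas are borrowed. The controller combines switching search [10], [11] with a preference for low costs [12]. The connection between operator polynomials and potential theory is due to Halmos [13]; see also [14]. The reduction of arbitrary algorithms to Krylov methods by a hidden rotation comes from complexity theory [15], [16]. We extend it to noisy control systems with general operator coefficients, using the optimal designs of Kiefer and Wolfowitz [17] and the application of Tverberg's theorem [18] by Knill, Laflamme and Viola [19].

Section II sets up the problem and defines $\kappa$. Section III gives the controller and the theorems, Section IV contains the proofs, and Section V concludes.

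## II. Problem Formulation

### A. LQ optimal control

Let $\mathcal H$ and $\mathcal V$ be real separable Hilbert spaces, and let $d\ge1$ and $m\ge0$ be integers. The state and input spaces are
$$\mathcal X=\mathcal H^d,\qquad \mathcal U=\mathcal H^m\oplus\mathcal V .$$
For $\mathcal H=\ell^2$, one may think of infinitely many agents, each with $d$ states and $m$ local inputs. The space $\mathcal V$ holds the inputs whose coordinates have no known relation to those of the state. Arbitrary state and input spaces are covered by $d=1$, $m=0$.

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t+1),\tag{1}$$
where $A$ and $B$ are unknown bounded operators. The noise $\{w(t),\mathscr F_t\}$ is a martingale difference sequence with
$$\mathbb E[w(t+1)\otimes w(t+1)\mid\mathscr F_t]=\Sigma,\qquad \mathbb E[|w(t+1)|^4\mid\mathscr F_t]\le C_w ,\tag{2}$$
for an unknown trace-class operator $\Sigma$ and an unknown constant $C_w$. The cost is
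$$J(u)=\limsup_{T\to\infty}\frac1T\sum_{t<T}c(t),\qquad c(t)=\langle x(t),Qx(t)\rangle+\langle u(t),Ru(t)\rangle ,\tag{3}$$
where $Q$ and $R$ are known, bounded and self-adjoint.

**Definition 1.** An adapted control is *stable* if $r_T:=\sum_{t<T}(|x(t)|^2+|u(t)|^2)=O(T)$ a.s.

**Assumption 1.** There is a bounded self-adjoint $X$ such that $R_X=R+B^*XB$ is uniformly positive,
$$X=Q+A^*XA-A^*XBR_X^{-1}B^*XA,\tag{4}$$
and $\Phi=A+BL$ has spectral radius less than one, where $L=-R_X^{-1}B^*XA$.

If $Q$ and $R$ are uniformly positive, Assumption 1 holds whenever some bounded feedback gives a closed loop of spectral radius less than one [20].

Put $v=u-Lx$, $z=Ax+Bu$ and $J^*=\operatorname{tr}(X\Sigma)$. By (4),
$$c=\langle v,R_Xv\rangle+\langle x,Xx\rangle-\langle z,Xz\rangle .$$
Substitute $x(t+1)=z(t)+w(t+1)$, sum over $t$, and apply the martingale strong law. For every adapted control,
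$$\sum_{t<T}c(t)=TJ^*+\sum_{t<T}\langle v(t),R_Xv(t)\rangle-\langle x(T),Xx(T)\rangle+o(T+r_T)\quad\text{a.s.}\tag{5}$$
A stable control has $\liminf|x(T)|^2/T=0$, and hence $J(u)\ge J^*$. Equality holds for $u=Lx$.

### B. Adaptive controllers and the blind radius

**Definition 2.** A *controller* is a sequence of Borel maps $u(t)=\pi_t(x(0),\dots,x(t),\omega)$, where the random seed $\omega$ is independent of the noise. It is *stabilizing* for a class of pairs if its control is stable for every pair in the class, every noise satisfying (2) and every initial state. It is *optimal* for the class if, in addition, $J(u)=J^*$ a.s. in each case.

An orthogonal operator $O$ on $\mathcal H$ acts on $\mathcal X$ and $\mathcal U$ by acting on each copy of $\mathcal H$ and fixing $\mathcal V$. A class of pairs is *basis-free* if it is closed under all the maps
$$(A,B)\mapsto(OAO^{-1},OBO^{-1}).$$

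An *$n$-step policy* is an array $F=(F_{ts})_{0\le s\le t<n}$ of bounded operators from $\mathcal X$ to $\mathcal U$, applied as
$$u(t)=\sum_{s\le t}F_{ts}x(s).$$
Its *transition operator* $\Psi_F$ is the map $x(0)\mapsto x(n)$ in the absence of noise. To *run $F$ from time $\tau$* means to restart it at the times $\tau,\tau+n,\tau+2n,\dots$.

A policy is *blind* if every $F_{ts}$ is a real $m\times d$ matrix acting from $\mathcal H^d$ to $\mathcal H^m$, with zero component in $\mathcal V$. Such a policy is the same in every basis. Let $\mathcal T_n$ be the set of transition operators of blind $n$-step policies, with $\mathcal T_0=\{I\}$. Concatenation gives $\mathcal T_n\mathcal T_k\subset\mathcal T_{n+k}$.

Write $\|Y\|_e$ for the distance from $Y$ to the compact operators. It equals the infimum of $\|Y|_{W^\perp}\|$ over finite-dimensional subspaces $W$. The essential spectrum $\sigma_e$ and the essential spectral radius $r_e$ refer to the complexification.

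**Definition 3.** The *blind radius* of $(A,B)$ is
$$\kappa(A,B)=\lim_{n\to\infty}\ \inf_{\Psi\in\mathcal T_n}\|\Psi\|_e^{1/n}=\inf_{n\ge1}\ \inf_{\Psi\in\mathcal T_n}\|\Psi\|_e^{1/n}.\tag{6}$$

The two expressions agree by submultiplicativity. The blind radius is unchanged by a change of basis or by compact perturbations of $A$ and $B$. The zero policy shows that $\kappa\le r_e(A)$.

The next assumption is used only for the converse.

**Assumption 2.** The dimension $D_n$ of the linear span of $\mathcal T_n$, taken modulo compact operators, satisfies $\limsup D_n^{1/n}\le1$.

**Remark 1.** Assumption 2 always holds when $m=0$, since then $\mathcal T_n=\{A^n\}$. In general, regard $A$ and $B|_{\mathcal H^m}$ as matrices whose *entries* are operators on $\mathcal H$. If the entries commute modulo compact operators, then $D_n\le d^2(n+1)^{d(d+m)}$. This includes every network $A=A_0\otimes I+A_1\otimes Y$, $B=B_0\otimes I$ with a bounded coupling operator $Y$, and every compact perturbation of such a network.

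## III. Main Results

We begin with the controller. Let $\mathcal P$ be the set of policies obtained from blind policies by adding a compact operator to each $F_{ts}$. For each length, this set is separable in the norm $\|F\|=\sum_{t,s}\|F_{ts}\|$. Fix a sequence $F^1,F^2,\dots$ in $\mathcal P$ that is dense for every length.

Set $u(0)=u(1)=0$. For $k\ge1$, *epoch $k$* is the time interval $[N,2N)$ with $N=2^k$. Put $g=\lceil k^{1/4}\rceil$, and list the pairs $(\alpha,i)$ such that
$$\alpha\in g^{-1}\mathbb Z\cap[-g,g],\qquad i\le g,\qquad \|F^i\|\le g,\qquad \operatorname{length}(F^i)\le g,$$
in order of increasing $\alpha$, with ties broken by $i$. The pair $(\alpha,i)$ stands for the claim that $F^i$ is stabilizing and has average cost at most $\alpha$.

The pairs are tried in this order. A trial of $(\alpha,i)$ that begins at time $\tau$ runs $F^i$ from $\tau$. It ends at the first $t>\tau$ at which one of the inequalities
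$$|x(t)|\le g\,e^{-(t-\tau)/g}|x(\tau)|+N^{1/3},\tag{7}$$
$$\sum_{s=\tau}^{t-1}(c(s)-\alpha)\le g|x(\tau)|^2+N^{2/3}\tag{8}$$
fails, and the next trial begins at that time. A trial also ends when the epoch ends. If the list is exhausted, the input is zero for the rest of the epoch.

This controller is deterministic and depends only on the spaces and on $Q,R$.

**Theorem 1 (Stability and Optimality).** Suppose that Assumption 1 holds and $\kappa(A,B)<1$. For every noise satisfying (2) and every initial state, the control above is stable, and
$$\lim_{T\to\infty}\frac1T\sum_{t<T}c(t)=\operatorname{tr}(X\Sigma),\qquad \lim_{T\to\infty}\frac1T\sum_{t<T}|u(t)-Lx(t)|^2=0\quad\text{a.s.}$$

**Remark 2.** If $B$ is compact, Assumption 1 gives $\kappa\le r_e(A)=r_e(\Phi)<1$. The Riccati condition alone is therefore sufficient whenever there are finitely many inputs. This explains why no second condition appears in [1]. Our noise condition (2) is stronger than the one used there.

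In the converse, the controller may know everything about the system except the basis.

**Theorem 2 (Impossibility).** Suppose that Assumption 2 holds and $\kappa=\kappa(A,B)\ge1$. There are a centered Gaussian law $\nu$ on $\mathcal X$ and a random orthogonal operator $O$ on $\mathcal H$ with the following property. Let $w(t)$ be i.i.d. with law $\nu$ and independent of $O$. Apply any controller, with an independent seed, to the pair $(OAO^{-1},OBO^{-1})$ with noise $Ow(t)$ and initial state zero. Then
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}|x(t)|^2=\infty,\qquad \limsup_{t\to\infty}|x(t)|^{1/t}\ge\kappa\quad\text{a.s.}$$

**Theorem 3 (Existence Criterion).** Let $\mathcal C$ be a basis-free class whose members satisfy Assumptions 1 and 2. The following are equivalent:

1. Some controller is optimal for $\mathcal C$.
2. Some controller is stabilizing for $\mathcal C$.
3. Every $(A,B)\in\mathcal C$ has $\kappa(A,B)<1$.

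No uniformity over $\mathcal C$ is required. The next theorem makes the criterion explicit.

**Theorem 4 (Spectral Formulas).** Let $\dim\mathcal H=\infty$. In each of the following cases, Assumption 2 holds and $\kappa$ has the stated value.

1. If $m=0$, then $\kappa=r_e(A)$.
2. If $d=m=1$, $\mathcal V=\{0\}$ and $B-bI$ is compact for some real $b\ne0$, then $\kappa=\operatorname{cap}\sigma_e(A)$, where $\operatorname{cap}$ is logarithmic capacity.
3. If $d=m=1$, $\mathcal V=\{0\}$ and $A-aI$ is compact for some real $a$, then $\kappa=|a|e^{-g_B(0)}$.

Here $g_B$ is the Green function, with pole at infinity, of the unbounded component $\Omega$ of $\mathbb C\setminus\sigma_e(B)$. We set $g_B(0)=0$ if $0\notin\Omega$, and $g_B(0)=\infty$ if $0\in\Omega$ and $\sigma_e(B)$ has capacity zero.

**Remark 3.** Take $\dim\mathcal H=\infty$, $\mathcal X=\mathcal U=\mathcal H$ and $Q=R=I$. Every system in the following classes satisfies Assumption 1, because $B$ is invertible.

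- For $B=I$ and all $A$ with $\|A\|\le r$, an optimal controller exists if and only if $r<1$.
- For $B=I$ and all self-adjoint $A$ with spectrum in $[\lambda_1,\lambda_2]$, one exists if and only if $\lambda_2-\lambda_1<4$. Thus the interval $[100,103]$ can be handled and $[-2,2]$ cannot.
- For $A=I$ and an invertible $B$ known up to a change of basis, one exists if and only if $\sigma_e(B)$ does not separate $0$ from infinity. A single controller handles all invertible self-adjoint $B$. None handles all orthogonal conjugates of the bilateral shift.

The first two statements use the capacities $r$ of a disc and $(\lambda_2-\lambda_1)/4$ of an interval. They are attained by a multiple of the shift and by a multiplication operator, respectively.

**Theorem 5 (Role of the Growth Condition).** There is a pair with $\kappa\ge1$, satisfying Assumption 1 for $Q=R=I$, such that one randomized controller stabilizes it in every basis. Hence Assumption 2 cannot be removed from Theorems 2 and 3.

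## IV. Proofs

### A. Proof of Theorem 1

Let $F$ be an $n$-step policy with $\|\Psi_F\|<1$. Consider one period with initial state $y$ and noise $\mathbf w\in\mathcal X^n$. The final state is $\Psi_Fy+H_F\mathbf w$ for a bounded operator $H_F$, and the total cost is a bounded quadratic form $q_F(y,\mathbf w)$. Define
$$V_F(y)=\sum_{i\ge0}q_F(\Psi_F^iy,0),\qquad J_F=\frac1n\,\mathbb E\big[q_F(0,\mathbf w)+V_F(H_F\mathbf w)\big].\tag{9}$$
By (2), the expectation is the same for every block of $n$ consecutive noises.

**Lemma 1.** There is a constant $C$ such that, almost surely, running $F$ from time $\tau$ gives
$$|x(t)|\le Ce^{-(t-\tau)/C}|x(\tau)|+o(N^{1/3}),$$
$$\Big|\sum_{s=\tau}^{t-1}(c(s)-J_F)\Big|\le C|x(\tau)|^2+o(N^{2/3}).$$
The error terms are uniform over $N\le\tau<t\le2N$ and over the value of $x(\tau)$.

*Proof.* By (2) and the Borel–Cantelli lemma, $|w(t)|=o(t^{1/3})$ a.s. For each $0\le r<n$, define a reference trajectory by running $F$ from the zero state at time $r$. Its states and inputs are $o(t^{1/3})$ a.s. and are bounded in $L^2$.

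Let $y_j$ be its state at the start of period $j$, and let $\mathbf w_j$ be the noise of that period. By (2) and (9), the variables
$$q_F(y_j,\mathbf w_j)+V_F(y_{j+1})-V_F(y_j)-nJ_F$$
are martingale differences with bounded variances. Hence $\sum_{r\le s<t}(c(s)-J_F)=o(t^{2/3})$ a.s. along the reference trajectory. In particular, $J_F$ is its average cost.

A run from $\tau$ differs from the reference trajectory with $r\equiv\tau\pmod n$ by a noise-free response. The state and input of this response are at most $Ce^{-(t-\tau)/C}(|x(\tau)|+o(N^{1/3}))$. This gives the first bound. Expanding the quadratic cost and summing geometric series gives the second. ∎

The next lemma repairs a blind policy on a finite-dimensional subspace.

**Lemma 2.** Under the hypotheses of Theorem 1, for each $\varepsilon>0$ there is an index $i$ with $\|\Psi_{F^i}\|<1$ and $J_{F^i}<J^*+\varepsilon$.

*Proof.* Choose $n$ and a blind $n$-step policy $F$ such that $\|\Psi_F\|_e<1/4$ and $\|\Phi^n\|<1/4$. Let $P_j$ be finite-rank orthogonal projections increasing to the identity of $\mathcal X$. Define the policy $G^j$ by
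$$G^j_{ts}=F_{ts}(I-P_j)+\delta_{ts}LP_j .$$
The operator $\Psi_{G^j}-\Psi_F$ is compact. So there is $l=l(j)\ge j$ with $\|\Psi_{G^j}(I-P_l)\|<1/4$. Define $\hat G^j\in\mathcal P$ by
$$u(t)=L\Phi^tP_lx(0)+\sum_{s\le t}G^j_{ts}\big(x(s)-\Phi^sP_lx(0)\big).$$
Under this policy, $x(t)-\Phi^tP_lx(0)$ follows the closed loop of $G^j$. Therefore
$$\Psi_{\hat G^j}=\Phi^nP_l+\Psi_{G^j}(I-P_l),\qquad \|\Psi_{\hat G^j}\|<\tfrac12 .\tag{10}$$

As $j\to\infty$, the operators $\hat G^j_{ts}$ remain bounded and converge strongly to $\delta_{ts}L$. Thus, for fixed $(y,\mathbf w)$, the states and inputs over one period converge to those of the feedback $u=Lx$. By (10), the $i$th term of $V_{\hat G^j}(H_{\hat G^j}\mathbf w)$ is at most $C4^{-i}|\mathbf w|^2$ in absolute value, uniformly in $j$.

Dominated convergence in (9) now shows that $J_{\hat G^j}$ tends to the average cost of $u=Lx$, which is $J^*$. Finally, $\Psi_F$ and $J_F$ are norm-continuous in $F$ on the open set $\{\|\Psi_F\|<1\}$. The lemma follows from the density of $\{F^i\}$. ∎

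We now analyze the controller. Fix $\varepsilon>0$, take $i$ from Lemma 2, and fix a sample path on which Lemma 1 holds for $F^i$.

Let $\alpha_k$ be the least point of $g^{-1}\mathbb Z$ with $\alpha_k\ge J_{F^i}$. For large $k$, the pair $(\alpha_k,i)$ is on the list. By Lemma 1, its trial never violates (7) or (8), whenever it begins. So in all late epochs the list is not exhausted, and every trial has
$$\alpha\le J^*+2\varepsilon .\tag{11}$$
An epoch contains at most $\ell=3g^3$ trials.

Consider a trial that begins at $\tau$ and ends at $\tau'$. Inequality (7) holds for $\tau\le t<\tau'$. Each input depends on at most $g$ recent states of the trial, with total gain at most $g$. Also $|w(t)|\le N^{1/3}$ for $N\le t\le2N$ once $k$ is large. Applying (1) for the last step gives
$$|x(t)|\le Cg^2\big(e^{-(t-\tau)/g}|x(\tau)|+N^{1/3}\big),\qquad \tau\le t\le\tau',$$
where $C\ge1$ depends only on $\|A\|$ and $\|B\|$. The same bound holds for $|u(t)|$ when $t<\tau'$.

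Iterating over the trials of the epoch, we obtain
$$|x(t)|\le (Cg^2)^{\ell}\big(e^{-(t-N)/g}|x(N)|+\ell N^{1/3}\big),\qquad N\le t\le2N,$$
and likewise for $|u(t)|$ when $t<2N$. The choice of $g$ gives $\ell(Cg^2)^\ell=N^{o(1)}$. In particular, $|x(2N)|\le\frac12|x(N)|+N^{1/3+o(1)}$ for large $k$. It follows that
$$|x(t)|+|u(t)|\le t^{1/3+o(1)}.\tag{12}$$

On any initial segment of a trial, (8) controls all steps except possibly the last, and (12) controls the last. Together with (11), this gives
$$\sum_{s=N}^{t-1}c(s)\le(J^*+2\varepsilon)(t-N)+N^{2/3+o(1)},\qquad N<t\le2N .$$
Sum over the epochs and let $\varepsilon\to0$ along a sequence. We get $\sum_{t<T}c(t)\le TJ^*+o(T)$ a.s.

Put $S_T=\sum_{t<T}|v(t)|^2$. Since $x(t+1)=\Phi x(t)+Bv(t)+w(t+1)$ and $\Phi$ is exponentially stable, $r_T=O(T+S_T)$. By (12), $|x(T)|^2=o(T)$. Identity (5) and the uniform positivity of $R_X$ now give $S_T=o(T+S_T)$. Hence $S_T=o(T)$ and $r_T=O(T)$. Applying (5) once more shows that the average cost converges to $J^*$. ∎

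### B. Proof of Theorem 2

We first find one excitation that is hard for all blind policies. We then make many identical copies of it and show that, after a random rotation, no controller does substantially better than a blind policy.

Since $\kappa>0$, the space $\mathcal H$ is infinite-dimensional. For a unit vector $f\in\mathcal X$, let $\omega_f(Y)=\langle f,Yf\rangle$. Define
$$\mathcal S=\bigcap_{\dim W<\infty}\overline{\{\omega_f: f\perp W,\ |f|=1\}},$$
with closures in the weak* topology of the dual of the bounded operators on $\mathcal X$. This set is nonempty and compact, and it has three further properties.

- Its members vanish on compact operators, and $\max_{\rho\in\mathcal S}\rho(Y^*Y)=\|Y\|_e^2$. Both facts follow from $\|Y\|_e=\inf_W\|Y|_{W^\perp}\|$ and compactness.
- It is convex. To approximate $\lambda\rho_1+(1-\lambda)\rho_2$ on finitely many operators $Y_j$, choose $f_1\perp W$ for $\rho_1$. Then choose $f_2$ for $\rho_2$, orthogonal to $W$, $f_1$ and all $Y_jf_1$, $Y_j^*f_1$. Use $\sqrt\lambda f_1+\sqrt{1-\lambda}f_2$.
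- If $\rho\in\mathcal S$ and $\rho(\Psi^*\Psi)>0$, then $\rho_\Psi(Y)=\rho(\Psi^*Y\Psi)/\rho(\Psi^*\Psi)$ defines a member of $\mathcal S$. To see this, use the vectors $\Psi f/|\Psi f|$ with $f\perp\Psi^*W$.

**Lemma 3.** For every $T\ge1$ there is $\rho\in\mathcal S$ such that
$$\rho(\Psi^*\Psi)\ge\tfrac12\kappa^{2n}\qquad\text{for all }0\le n\le T,\ \Psi\in\mathcal T_n .\tag{13}$$

*Proof.* Suppose not. Then each $\rho\in\mathcal S$ admits $1\le n\le T$ and $\Psi\in\mathcal T_n$ with $\rho(\Psi^*\Psi)<\frac12\kappa^{2n}$.

Fix $\rho$ and a length $p$. Apply this statement to $\rho$, then to $\rho_\Psi$, and so on, concatenating the policies. Stop when the value is zero or fewer than $T$ steps remain, and fill the remaining steps with zero input. Unless the value is zero, at least $p/T-1$ factors of $\frac12$ have been gained. So there is $\Psi\in\mathcal T_p$ with
$$\rho(\Psi^*\Psi)\le C\kappa^{2p}2^{-p/T},\tag{14}$$
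where $C$ does not depend on $\rho$ or $p$.

We now choose $\rho$ by the determinant argument of [17]. Let $\Psi_1,\dots,\Psi_{D_p}$ be a basis of the span of $\mathcal T_p$ modulo compact operators, and put $M(\rho)=(\rho(\Psi_i^*\Psi_j))_{i,j}$. These matrices are positive semidefinite and have no common nonzero null vector. By convexity, one of them is positive definite.

Let $\rho_0$ maximize $\det M(\rho)$. Differentiating along the segment from $\rho_0$ to $\rho$ gives $\operatorname{tr}(M(\rho_0)^{-1}M(\rho))\le D_p$, so $M(\rho)\le D_pM(\rho_0)$. Together with (6), this yields
$$\kappa^{2p}\le\|\Psi\|_e^2\le D_p\,\rho_0(\Psi^*\Psi)\qquad\text{for all }\Psi\in\mathcal T_p .$$
Applying (14) to $\rho_0$ gives $D_p\ge2^{p/T}/C$ for every $p$. This contradicts Assumption 2. ∎

Fix $T$. Let $\mathcal W$ be the finite set of operators from $\mathcal X$ to $\mathcal H$ consisting of a coordinate projection followed by a product of at most $T$ entries of $A$ and $B|_{\mathcal H^m}$. The empty product is allowed. If $\Psi\in\mathcal T_n$ and $n\le T$, each component of $\Psi$ is a linear combination of members of $\mathcal W$, with coefficients determined by the policy.

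**Lemma 4.** Let $N\ge1$, and let $E_0\subset\mathcal H$ be finite-dimensional. There are orthonormal vectors $f_1,\dots,f_N\in\mathcal X$ and a matrix $\Gamma$ such that
$$af_i\perp E_0,\qquad \langle af_i,bf_j\rangle=\delta_{ij}\Gamma_{ab}\qquad(a,b\in\mathcal W),\tag{15}$$
$$|\Psi f_1|^2\ge\tfrac14\kappa^{2n}\qquad(0\le n\le T,\ \Psi\in\mathcal T_n).\tag{16}$$

*Proof.* Take $\rho$ from Lemma 3. Write $\Gamma(h)=(\langle ah,bh\rangle)_{a,b}$ and $\Gamma_\rho=(\rho(a^*b))_{a,b}$. By the definition of $\mathcal S$, we can choose unit vectors $h_1,h_2,\dots$ successively so that
$$ah_i\perp E_0,\qquad ah_i\perp bh_j\quad(i\ne j),\qquad \Gamma(h_i)\to\Gamma_\rho .$$
For a finitely supported probability vector $\lambda$, the unit vector $\sum_i\sqrt{\lambda_i}h_i$ has matrix $\sum_i\lambda_i\Gamma(h_i)$. Vectors of this form with disjoint supports inherit both orthogonality relations.

The convex hull of any tail of $\{\Gamma(h_i)\}$ has $\Gamma_\rho$ in its closure. The midpoint of $\Gamma_\rho$ and a relative interior point of this hull lies in the hull, and it dominates $\frac12\Gamma_\rho$. Using successive tails, we may therefore replace $\{h_i\}$ by a sequence with the same orthogonality relations and with $\Gamma(h_i)\ge\frac12\Gamma_\rho$ for all $i$.

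Tverberg's theorem [18] states that any $(N-1)(D+1)+1$ points of $\mathbb R^D$, repetitions allowed, can be divided into $N$ groups whose convex hulls have a common point. As in [19], apply it to the matrices $\Gamma(h_i)$. The common point $\Gamma$ satisfies $\Gamma\ge\frac12\Gamma_\rho$, and its $N$ convex representations give vectors $f_i$ satisfying (15). Finally, $|\Psi f_1|^2\ge\frac12\rho(\Psi^*\Psi)$, so (16) follows from (13). ∎

**Lemma 5.** Given $T\ge1$, $\delta>0$ and a finite-dimensional $E_0\subset\mathcal H$, there are a finite-dimensional subspace $E\perp E_0$ and a centered Gaussian law on $E^d$, of second moment one, with the following property.

Let $\zeta(t)$ be i.i.d. with this law. Let $O$ be Haar distributed on the orthogonal group of $E$ and equal to the identity on $E^\perp$. Let $w'$ be any process in $\mathcal X$, and suppose that $O$, $\zeta$ and $(w',\omega)$ are independent. For any controller $\pi$ and any $\varepsilon>0$, consider
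$$x(t+1)=Ax(t)+Bu(t)+\varepsilon\zeta(t+1)+w'(t+1),\qquad x(0)=0,$$
$$u(t)=O^{-1}\pi_t(Ox(0),\dots,Ox(t),\omega).$$
Then, with probability at least $1-\delta$,
$$|x(t)|^2\ge\frac{\varepsilon^2}{8}\sum_{n<t}\kappa^{2n}\qquad\text{for all }1\le t\le T.\tag{17}$$

*Proof.* Take the vectors of Lemma 4, with $N$ to be fixed in Step 3. Let $E$ be the span of all the $af_i$, and define $K:\mathbb R^N\to\mathcal X$ by $Ky=\sum_iy_if_i$. Put
$$\zeta(s)=N^{-1/2}KZ_s,$$
where $Z_1,\dots,Z_T$ are the columns of a standard Gaussian $N\times T$ matrix $Z$. We condition on $(w',\omega)$ throughout.

*Step 1: sampling the rotation gradually.* Keep a list of vectors in $E$, initially empty, together with their images under $O$. Let $E'$ be the span of the list and $P'$ the orthogonal projection onto it. We use two operations.

- To evaluate $Oh$ for $h\in E$, append $h$ to the list and set $Oh=OP'h+|h-P'h|\,\theta$. Here $\theta$ is a fresh uniform unit vector in $E\ominus OE'$. It is not needed if $h\in E'$.
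- To evaluate $O^{-1}h$ for $h\in E\setminus OE'$, draw a fresh standard Gaussian vector $\gamma\in E$. Append $\gamma$ and set $O\gamma=OP'\gamma+|\gamma-P'\gamma|\,\theta$, where $\theta$ is the normalized component of $h$ orthogonal to $OE'$. If $h\in OE'$, append nothing. In either case $h$ is now a linear combination of the images, and $O^{-1}h$ is the same combination of the listed vectors. We take the coefficients of least norm.

Given its restriction to $E'$, a Haar rotation is a uniform isometry from $E\ominus E'$ onto $E\ominus OE'$. Each operation samples one image or preimage from this conditional law. Thus, for any adaptive sequence of operations, a uniform completion at the end gives a Haar rotation independent of $Z$.

Both operations compute the new image and the coefficients using only the Gram matrix of the list, the earlier images, fresh randomness and, in the second operation, the vector $h$.

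*Step 2: separating a blind part.* Call a quantity *exposed* if it is determined by the auxiliary randomness of Step 1, the matrix $Z^{\mathsf T}Z$, and the answers $Z^{\mathsf T}y$ to the queries $y\in\mathbb R^N$ made so far. The queries are specified below.

We construct inductively a decomposition $x(t)=\xi(t)+\eta(t)$, with $\xi(0)=\eta(0)=0$ and $\eta(t)$ exposed, such that
$$\xi(t+1)=A\xi(t)+B\sum_{s\le t}F_{ts}\xi(s)+\varepsilon\zeta(t+1)\tag{18}$$
for exposed real $m\times d$ matrices $F_{ts}$. For the realized values of these matrices, linearity gives
$$\xi(t)=\varepsilon\sum_{s=1}^t\Psi_{ts}\zeta(s),\qquad \Psi_{ts}\in\mathcal T_{t-s}.\tag{19}$$
Each component of $\xi(t)$ is therefore a combination of the vectors $a\zeta(s)\in E$, with exposed coefficients.

At time $t$, evaluate $O$ on the $d$ components of $\xi(t)$ and on the projections onto $E$ of the $d$ components of $\eta(t)$. Whenever such a projection, or a vector $\gamma$, is appended to the list, call it $h$ and make the queries $y=K^*a^*h$ for all $a\in\mathcal W$. By (15),
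$$\langle a\zeta(s),b\zeta(s')\rangle=\frac{\Gamma_{ab}}N(Z^{\mathsf T}Z)_{ss'},\qquad \langle a\zeta(s),h\rangle=\frac{(Z^{\mathsf T}K^*a^*h)_s}{\sqrt N}.$$
So the Gram matrix of the list is always exposed. By Step 1, the images are exposed too. Hence so are $Ox(t)$ and the output of $\pi_t$.

Next evaluate $O^{-1}$ on the projections onto $E$ of the $m$ components of this output that lie in $\mathcal H$. The rest of the output is fixed by $O$. Every listed vector is either exposed or a component of some $\xi(s)$ with $s\le t$. Consequently
$$u(t)=\sum_{s\le t}F_{ts}\xi(s)+u'(t)$$
with exposed $F_{ts}$ and $u'(t)$. Define $\xi(t+1)$ by (18), and put $\eta(t+1)=A\eta(t)+Bu'(t)+w'(t+1)$. This completes the induction.

Up to time $T$ there are at most $M=|\mathcal W|(d+m)(T+1)$ queries. Each query vector is exposed before it is asked, and $M$ does not depend on $N$.

*Step 3: the queries see little of the noise.* Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the span of all the queries. Orthonormalize the queries in order, discarding dependent ones. Given the exposed data at any stage, the law of $Z$ is invariant under rotations of $\mathbb R^N$ that fix the earlier queries, because these rotations leave the data unchanged.

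For the next unit query $y$, the conditional mean of $|Z^{\mathsf T}y|^2$ is therefore at most $\operatorname{tr}(Z^{\mathsf T}Z)/(N-M)$. For $N\ge2M$ we obtain
$$\mathbb E\operatorname{tr}(Z^{\mathsf T}\Pi Z)\le2MT .$$
Also $Z^{\mathsf T}Z/N\to I$ in probability. So we can fix $N$, depending only on $M$, $T$ and $\delta$, such that
$$\Lambda:=N^{-1}Z^{\mathsf T}(I-\Pi)Z\ge\tfrac12I$$
with probability at least $1-\delta$.

*Step 4: the unseen noise is not cancelled.* Let $\tilde\xi(t)$ be the right side of (19) with each $Z_s$ replaced by $(I-\Pi)Z_s$, keeping the same operators $\Psi_{ts}$. By (15), $\tilde\xi(t)$ is orthogonal to $\xi(t)-\tilde\xi(t)$. By the choice of queries, it is also orthogonal to $\eta(t)$. On the event $\Lambda\ge\frac12I$, therefore,
$$|x(t)|^2\ge|\tilde\xi(t)|^2=\varepsilon^2\sum_{s,s'=1}^t\Lambda_{ss'}\langle\Psi_{ts}f_1,\Psi_{ts'}f_1\rangle\ge\frac{\varepsilon^2}2\sum_{s=1}^t|\Psi_{ts}f_1|^2 .$$
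Inequality (16) holds for all blind policies at once, so it applies to the random operators $\Psi_{ts}$. This proves (17). ∎

To finish the proof of Theorem 2, apply Lemma 5 for $j=1,2,\dots$ with $T=8^j$ and $\delta=2^{-j}$, each time taking $E_0$ to be the sum of the earlier subspaces. This gives mutually orthogonal subspaces $E_j$, Haar rotations $O_j$ and Gaussian sequences $\zeta_j$. Take all the $O_j$ and $\zeta_j$ to be independent.

Let $O$ equal $O_j$ on $E_j$ and the identity on the orthogonal complement of all the $E_j$. Put
$$w(t)=\sum_{j\ge1}2^{-j}\zeta_j(t).$$
This is an i.i.d. centered Gaussian sequence in $\mathcal X$, and we let $\nu$ be its law. The construction does not depend on the controller.

Apply $O^{-1}$ to the state and input of the system in Theorem 2; this preserves norms. For fixed $j$, absorb the rotations $O_i$, $i\ne j$, into the controller and its seed, and absorb the noises $\zeta_i$, $i\ne j$, into $w'$. The result is the system of Lemma 5 with $\varepsilon=2^{-j}$.

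By the Borel–Cantelli lemma, almost surely (17) holds for all large $j$. Since $\kappa\ge1$, for $T=8^j$ we get
$$\frac1T\sum_{t\le T}|x(t)|^2\ge\frac{2^j}{16},\qquad |x(T)|^2\ge\frac{4^{-j}}8\kappa^{2(T-1)} .$$
Both assertions follow. ∎

### C. Proof of Theorem 3

Statement 3 implies statement 1 by Theorem 1, and statement 1 implies statement 2 by definition.

Suppose that some pair in $\mathcal C$ has $\kappa\ge1$, and fix any controller. By Theorem 2 and Fubini's theorem, there is a deterministic $O$ for which the closed loop is almost surely unstable. The rotated pair belongs to $\mathcal C$, and the i.i.d. Gaussian noise $Ow(t)$ satisfies (2). So statement 2 fails. ∎

### D. Proof of Theorem 4

In case 1, $\mathcal T_n=\{A^n\}$. Thus $D_n\le1$, and (6) is the formula for $r_e(A)$. In the other two cases we may discard the compact perturbation.

In case 2, induction shows that each member of $\mathcal T_n$ is $p(A)$ for a real monic polynomial $p$ of degree $n$. Conversely, the policy $u(t)=b^{-1}\beta_{t+1}x(0)$ gives
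$$\Psi=A^n+\beta_1A^{n-1}+\dots+\beta_nI,$$
so every such polynomial occurs.

In case 3, each member of $\mathcal T_n$ is $p(B)$ for a real polynomial with $\deg p\le n$ and $p(0)=a^n$. Conversely, take $u(t)=x(t)$ for $t<n-1$. The polynomials $(a+\lambda)^t$, $0\le t<n$, span all polynomials of degree less than $n$. The last input can therefore produce any such $p$.

In both cases $D_n\le n+1$. Let $Y=A$ in case 2 and $Y=B$ in case 3, and put $\sigma=\sigma_e(Y)$. The spectral mapping theorem and the spectral radius formula give
$$\max_\sigma|p|\le\|p(Y)\|_e,\qquad \lim_{j\to\infty}\|p(Y)^j\|_e^{1/j}=\max_\sigma|p| .$$
If $p$ occurs for length $n$, then $p^j$ occurs for length $nj$. Hence
$$\kappa=\inf_n\ \inf_p\ \max_\sigma|p|^{1/n}.$$
The set $\sigma$ is symmetric under conjugation. Replacing $p(\lambda)$ by $\frac12(p(\lambda)+\overline{p(\bar\lambda)})$ shows that complex coefficients give the same infimum.

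For monic polynomials, this infimum is $\operatorname{cap}\sigma$ by the Fekete–Szegő theorem [21, Section 5.5]. This proves case 2.

Case 3 is trivial if $a=0$. Otherwise $\kappa/|a|$ is the same infimum with the normalization $p(0)=1$. There are three possibilities.

- If $0\notin\Omega$, the infimum is $1$ by the maximum principle.
- If $0\in\Omega$ and $\operatorname{cap}\sigma>0$, Bernstein's lemma gives $|p(0)|\le e^{ng_B(0)}\max_\sigma|p|$, and the Fekete polynomials attain this exponential rate [21, Section 5.5]. The infimum is $e^{-g_B(0)}$.
- If $0\in\Omega$ and $\operatorname{cap}\sigma=0$, there are monic polynomials $p_n$ of degree $n$, with zeros in $\sigma$, such that $\max_\sigma|p_n|^{1/n}\to0$. Since $|p_n(0)|\ge\operatorname{dist}(0,\sigma)^n$, the infimum is $0$. ∎

### E. Proof of Theorem 5

Let $S_1,S_2,S_3$ be isometries of $\ell^2$ whose ranges are mutually orthogonal and together have infinite codimension. For $\phi\in\mathbb R^3$ put $S(\phi)=\sum_i\phi_iS_i$, so that $S(\phi)^*S(\psi)=(\phi\cdot\psi)I$. Take $\mathcal H=(\ell^2)^3$, $d=m=1$, $\mathcal V=\{0\}$, and
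$$A(f_0,f_1,f_2)=(S_3^*f_1+\tfrac12S_1^*f_2,\ f_0,\ 0),$$
$$B(f_0,f_1,f_2)=(S_2^*f_1-\tfrac12S_3^*f_2,\ 0,\ 2f_0).$$
The feedback $u=(0,-S_2(S_3^*f_1+\frac12S_1^*f_2),0)$ makes the closed loop nilpotent. Thus Assumption 1 holds for $Q=R=I$.

For real $k,k'$, direct computation gives
$$(A+k'B)(A+kB)(f,0,0)=(S(\phi)^*f,0,0),\qquad \phi=(k,k',1-kk').\tag{20}$$
Here $|\phi|^2=1+(k-k')^2+k^2k'^2\ge1$.

Any $\Psi\in\mathcal T_{2j}$ is a product of $2j$ factors $A+k_tB$, plus a linear combination of shorter words in $A,B$. Let $\phi_1,\dots,\phi_j$ correspond by (20) to the successive pairs of factors. For a unit vector $h$ orthogonal to all three ranges, put
$$f=\frac{S(\phi_1)\cdots S(\phi_j)h}{|\phi_1|\cdots|\phi_j|}.$$
The product sends $(f,0,0)$ to $(|\phi_1|\cdots|\phi_j|\,h,0,0)$. A shorter word applies at most $j-1$ operators $S_i^*$, so the first component of its output is orthogonal to $h$. Hence $|\Psi(f,0,0)|\ge1$ on the unit sphere of an infinite-dimensional subspace. It follows that $\|\Psi\|_e\ge1$, and so $\kappa\ge1$.

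Now let $a=j^{-1/3}$, $\phi_\pm=(\pm a,\pm a,1-a^2)$ and $Y_\pm=(S(\phi_\pm)^*)^j$. The products $Y_\pm Y_\pm^*$ and $Y_\pm Y_\mp^*$ are the scalars $(1+a^4)^j$ and $(1-4a^2+a^4)^j$, which tend to $1$ and $0$. Therefore, uniformly in $f$,
$$\tfrac12\big(|Y_+f|^2+|Y_-f|^2\big)\le\big(\tfrac12+o(1)\big)|f|^2\qquad(j\to\infty).$$

The operators $\Psi_\pm=(A\pm aB)^{2j+2}$ preserve the first summand of $\mathcal H$ and its orthogonal complement. On the first summand, their mean square gain is at most $\frac12+o(1)$. On the complement, $\Psi_\pm=AY_\pm A+O(a)$, where $Y_\pm$ acts on the first summand. The right factor $A$ has squared norm $\frac54$ and the left factor is isometric, so the gain there is at most $\frac58+o(1)$. Fix $j$ so large that
$$\tfrac12\big(|\Psi_+x|^2+|\Psi_-x|^2\big)\le\tfrac34|x|^2\qquad(x\in\mathcal H).\tag{21}$$

Use the control $u(t)=\pm a\,x(t)$, drawing a new independent fair sign every $2j+2$ steps. Inequality (21) holds in every basis. By (2), the states $y_i$ at the drawing times satisfy
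$$\mathbb E\big[|y_{i+1}|^2\mid\text{past}\big]\le\tfrac34|y_i|^2+C .$$
Since $\Psi_\pm$ are bounded, (21) also gives a strict contraction in $L^p$ for some $p\in(2,4]$. Thus $\sup_i\mathbb E|y_i|^p<\infty$.

The strong law for martingale differences bounded in $L^{p/2}$ now yields
$$\sum_{i<n}|y_{i+1}|^2\le\tfrac34\sum_{i<n}|y_i|^2+O(n)\quad\text{a.s.},$$
and hence $\sum_{i<n}|y_i|^2=O(n)$. Within a block, the states and inputs are bounded by a constant times the sum of $|y_i|$ and the norms of the noises in that block. The control is therefore stable. ∎

## V. Conclusions

In a Hilbert space, a stabilizing Riccati solution does not guarantee that an optimal adaptive control exists. For basis-free classes satisfying Assumptions 1 and 2, with unknown noise satisfying (2), the missing condition is exactly $\kappa<1$. Within these classes, adaptive optimality is possible whenever adaptive stabilization is, and the same controller serves all of them.

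The controller proves existence and is not computationally efficient, and we give no convergence rate. The impossibility theorem uses a noise covariance constructed from $(A,B)$, so it does not determine the threshold for a prescribed covariance. When $D_n$ grows exponentially, Theorem 5 shows that randomization can do better than every blind policy. The exact criterion in that case remains open.
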